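# Disentanglement without Pseudoinverses: A Short Proof that Efficient Nonnegative Neurons Code Single Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittington, Dorrell, Ganguli and Behrens proved that a linear, nonnegative, minimum energy representation of orthogonally mixed independent factors is disentangled. Their proof passes through the pseudoinverse of the encoder and a spectral bound on its norm. We prove the same theorem, at full strength, in a few lines. A single use of the Cauchy–Schwarz inequality replaces all of the matrix analysis. The argument also adapts to any mixing matrix of full column rank, where it gives a sharp threshold for disentanglement in terms of the angles between the columns.

## 1 Introduction

Many neurons respond to one interpretable variable, although a population could carry the same information with every cell responding to a mixture. Whittington et al. (2023) offered a normative explanation. Firing rates cannot be negative and firing costs energy, and in a linear network these two facts make mixing wasteful.

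Their main theorem says that this holds even when the network sees only entangled data and has only to reconstruct it. The idea is elementary, but the proof solves for the best read-out of each encoder and then analyses the resulting inverse matrix. Is it necessary to solve for the read-out at all?

It is not. Here we 1) prove the main theorem, in its corrected form, with no inverse, projection, eigenvalue or singular value; 2) recover the value of the minimum and the form of the minimisers; 3) use the same argument to decide exactly which non-orthogonal mixtures are disentangled. The proofs use no result from earlier papers. Appendix A.2 discusses related work and says which ideas are borrowed.

## 2 Linear disentanglement from two inequalities

Let $e\in\mathbb R^k$ have independent components, the task factors. Each has mean $0$, variance $\sigma^2$, minimum $-a$ and maximum $a>0$. A linear representation is
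$$z=Me+b\in\mathbb R^n ,$$
and its energy is $\mathbb E\|z\|^2$. It is *disentangled* if each row of $M$ has at most one non-zero entry. We write $c=\sigma^2+a^2$; other conventions are in Appendix A.1.

Theorems 1 and 2 are those of Whittington et al. (2023), with their numbering. The first is a warm-up.

**Theorem 1.** Among nonnegative linear representations with $\sum_j\mathrm{Var}(z_j)=C>0$, the minimum energy is $cC/\sigma^2$, and every minimiser is disentangled. (Proof in Appendix A.3.1.)

**Intuition.** A neuron's variance is set by the $\ell_2$ norm of its weights, while the bias that keeps it nonnegative is set by their $\ell_1$ norm. The two norms agree only for a neuron that codes at most one factor.

In the main theorem, the variance constraint is replaced by the requirement to reconstruct entangled data.

**Theorem 2.** Let $x=De$, where $D\in\mathbb R^{m\times k}$ satisfies $D^TD=s^2I$ with $s>0$. Fix $n\ge k$ and $K>0$. Consider all linear representations $z$, read-outs $W\in\mathbb R^{m\times n}$ and offsets $b_x\in\mathbb R^m$ such that
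$$z\ge0,\qquad x=Wz+b_x,\qquad \|W\|_F^2=K. \tag{1}$$
The minimum energy is $ck^2s^2/K$. Every minimiser is disentangled and has $\operatorname{rank}M=k$. (Proof in Appendix A.3.2.)

**Intuition.** Exact reconstruction means $WM=D$. We take the inner product of this equation with $D$ instead of solving it for $W$. The whole argument is then
$$ks^2=\langle DM^T,W\rangle\;\le\; s\sqrt K\,\|M\|_F\;\le\; s\sqrt{K\,\mathbb E\|z\|^2/c}.$$
The first inequality is Cauchy–Schwarz. The second is the comparison of $\ell_1$ and $\ell_2$ norms, and it is strict if any neuron mixes factors. Giving each factor its own neuron, all with the same gain, makes the two ends equal. So no minimiser mixes factors.

## 3 Disentanglement in non-orthogonal mixtures

For a general $D$, with columns $d_1,\dots,d_k$, we take the inner product with the matrix of normalised columns. The outcome depends on $D$ only through
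$$\mu=\max_{i\ne l}\frac{|d_i\cdot d_l|}{\|d_i\|\,\|d_l\|}.$$

**Theorem 3.** In the setting of Theorem 2, let $D$ instead be any matrix of rank $k\ge2$. The minimum energy is attained. If $\mu\le a^2/c$, every minimiser is disentangled. If $\mu>a^2/c$, no minimiser is disentangled. The same holds if $\|W\|_F$ is left free and $\mathbb E\|z\|^2+\beta\|W\|_F^2$ is minimised, for any $\beta>0$. (Proof in Appendix A.3.3.)

**Intuition.** Leaking a little of one factor into another factor's neuron costs bias, at a rate proportional to $a^2$. It saves read-out weight, at a rate proportional to $c$ times the absolute cosine between the two columns. Mixing pays exactly when the saving is larger.

Since $\sigma\le a$, the threshold $a^2/c$ is always at least $1/2$. For uniform factors it is $3/4$. Approximately orthogonal columns therefore give exactly disentangled minimisers.

## 4 Discussion

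**What has become simpler?** After obtaining $WM=D$, the original proof (Whittington et al., 2023, Appendices A.3.2–A.3.3) takes four further steps:

1. It forms the pseudoinverse $M^+$ and splits $W$ by an orthogonal projection, to get $\|W\|_F\ge\|DM^+\|_F$.
2. It relates $\|DM^+\|_F$ to $\|M^+\|_F$ through the singular values of $D$.
3. It invokes $\mathrm{Tr}\,(M^TM)^{-1}\ge k^2/\|M\|_F^2$.
4. It parametrises the equality cases and finds a disentangled representation among them.

Equation (3) below replaces the first three steps. The fourth reduces to checking one example. The proof of Theorem 2 does not even need the equality case of Cauchy–Schwarz.

**Questions left open in the original paper.** Its Appendix A.3.6 argues heuristically that orthogonal columns of unequal lengths still give disentanglement. This is the case $\mu=0$ of Theorem 3. That appendix also suggests that a small weight penalty should favour disentanglement for arbitrary $D$. For exact disentanglement this fails, since the threshold does not depend on $\beta$. With uniform factors and columns $(1,0)^T$ and $(4/5,3/5)^T$, every minimiser is entangled for every $\beta>0$.

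**Linearity.** Like the corrected original, we assume that $z$ is linear in the factors. Whittington et al. (2023, Appendix A.3.4) show that Theorem 2 is false without this assumption.

## 5 Conclusion

Disentanglement under biological constraints follows from two facts about vectors. The $\ell_1$ norm exceeds the $\ell_2$ norm away from the axes, which makes mixed neurons expensive. The Cauchy–Schwarz inequality shows that, for orthogonally mixed data, no choice of read-out can recover that expense.

## References

W. Dorrell, K. Hsu, L. Hollingsworth, J. H. Lee, J. Wu, C. Finn, P. E. Latham, T. Behrens and J. C. R. Whittington. Range, not independence, drives modularity in biologically inspired representations. *ICLR*, 2025. arXiv:2410.06232.

W. Dorrell, P. E. Latham and J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.

N. Srebro, J. D. M. Rennie and T. S. Jaakkola. Maximum-margin matrix factorization. *Advances in Neural Information Processing Systems 17*, 2005.

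J. C. R. Whittington, W. Dorrell, S. Ganguli and T. E. J. Behrens. Disentanglement with biological constraints: A theory of functional cell types. *ICLR*, 2023. arXiv:2210.01768, version with corrigendum.

J. Zhou and D. Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

## A Appendix

### A.1 Definitions

**Factors.** Having minimum $-a$ and maximum $a$ means that the support of $e_i$ lies in $[-a,a]$ and contains both endpoints. In particular $\sigma>0$. By independence, $\mathbb E\,ee^T=\sigma^2I$, and every corner of $[-a,a]^k$ lies in the support of $e$. Constraints on $z$ hold almost surely, and hence, by continuity, on the whole support.

**Norms.** $M_j$ is the $j$-th row of $M$, and $b_j$ is the $j$-th entry of $b$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of absolute values. For matrices, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|_F^2=\langle A,A\rangle$.

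### A.2 Related work

#### A.2.1 Disentanglement with biological constraints

Theorems 1 and 2 are due to Whittington et al. (2023), whose corrigendum credits Jacob Zavatone-Veth with finding an error in the first proof of Theorem 2. The bias estimate behind (2), the identity $WM=D$ and the example attaining the minimum all come from their corrected proof. We reprove them below. Our change is the passage from $WM=D$ to the energy bound.

We know of no other proof of Theorem 2 as stated. Later results concern related problems. Dorrell et al. (2025) replace independence by a condition on the support of a finite sample; they also penalise the encoder weights and assume more neurons than factors. Zhou and Klindt (2026) obtain axis-aligned neurons for nonnegative latents in a classification model.

Dorrell et al. (2026) treat arbitrary full-rank mixing, by expressing the read-out cost through a pseudoinverse and using convexity in the representational similarity matrix. Their necessary and sufficient condition is the closest precedent for Theorem 3. With its encoder penalty removed, their quadratic form becomes $cU^TU-\sigma^2I$ in the notation of Appendix A.3.3, and this form is implicit in our equation (4). Theorem 3 is thus an explicit counterpart of their criterion, for the original objective and every width $n\ge k$, proved without convexity.

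#### A.2.2 Matrix factorisation

Inequality (3) is a special case of the easy direction of a standard formula: the trace norm of $D$ is the minimum of $\|W\|_F\|M\|_F$ over factorisations $D=WM$ (see Srebro et al., 2005). We take the idea from there, but prove the case we need directly.

### A.3 Details of derivations

#### A.3.1 Proof of disentanglement at fixed population variance

**Theorem 1.** If $z\ge0$ and $\sum_j\mathrm{Var}(z_j)=C$, the minimum energy is $cC/\sigma^2$, and only disentangled representations attain it.

**Proof.** Evaluating $z_j\ge0$ at a corner of $[-a,a]^k$ whose signs oppose those of $M_j$ gives $b_j\ge a\|M_j\|_1$. So in any nonnegative linear representation,
$$\mathbb E z_j^2=\sigma^2\|M_j\|^2+b_j^2\;\ge\;\sigma^2\|M_j\|^2+a^2\|M_j\|_1^2\;\ge\;c\,\|M_j\|^2. \tag{2}$$
The last inequality is strict if $M_j$ has two non-zero entries, because $\|M_j\|_1^2-\|M_j\|^2=\sum_{i\ne l}|M_{ji}M_{jl}|$.

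Now sum over $j$ and use $C=\sigma^2\|M\|_F^2$. The energy is at least $cC/\sigma^2$, and strictly larger unless $z$ is disentangled. The bound is attained by $z_1=\sqrt C\,(e_1+a)/\sigma$ with all other neurons zero. ∎

#### A.3.2 Proof of disentanglement at fixed read-out norm

**Theorem 2.** If $D^TD=s^2I$, the minimum energy under (1) is $ck^2s^2/K$. Every minimiser is disentangled and has $\operatorname{rank}M=k$.

**Proof.** Multiply $De=W(Me+b)+b_x$ on the right by $e^T$ and take expectations. This gives $D=WM$, so $M$ has rank $k$. By Cauchy–Schwarz,
$$ks^2=\langle D,WM\rangle=\langle DM^T,W\rangle\le\|DM^T\|_F\,\|W\|_F=s\sqrt K\,\|M\|_F. \tag{3}$$
Summing (2) over $j$ and applying (3),
$$\mathbb E\|z\|^2\;\ge\;c\,\|M\|_F^2\;\ge\;ck^2s^2/K,$$
and the first inequality is strict unless $z$ is disentangled.

It remains to attain the bound. Put $t=s\sqrt{k/K}$, let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and take
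$$z=t\begin{pmatrix}e+a\mathbf 1\\0\end{pmatrix},\qquad W=\frac1t\begin{pmatrix}D&0\end{pmatrix},\qquad b_x=-aD\mathbf 1 .$$
Then $z\ge0$, $Wz+b_x=De$ and $\|W\|_F^2=ks^2/t^2=K$. The energy is $ckt^2=ck^2s^2/K$. ∎

**Remark.** The original proof also describes the minimisers, and this information is not lost. Equality in (2) gives $b_j=a\|M_j\|_1$. Equality in (3) gives $W=DM^T/t^2$, and then $WM=D$ gives $M^TM=t^2I$.

#### A.3.3 Proof of the threshold for general mixing

This section is not needed for Theorem 2.

**Theorem 3.** If $D$ has rank $k\ge2$, minimisers under (1) exist. All are disentangled if $\mu\le a^2/c$, and none is otherwise. The same holds for the penalised objective.

**Proof.** Let $U$ have columns $u_i=d_i/\|d_i\|$, and put $G=U^TU$ and $S=\sum_i\|d_i\|$.

*Existence.* As above, (1) implies $b_j\ge a\|M_j\|_1$ for all $j$, $WM=D$ and $\|W\|_F^2=K$. Conversely, these conditions give (1) with $b_x=-Wb$. They define a closed set of triples $(M,b,W)$, non-empty by the example below. On this set the energy $\sigma^2\|M\|_F^2+\|b\|^2$ is continuous with compact sublevel sets, so it attains its minimum.

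*Lower bound.* As in (3),
$$S=\langle U,WM\rangle=\langle UM^T,W\rangle\le\sqrt K\,\|UM^T\|_F .$$
Sum the first inequality of (2) over $j$ and expand the squares, using $G_{ii}=1$. This gives
$$\mathbb E\|z\|^2\;\ge\;c\,\|UM^T\|_F^2+R\;\ge\;cS^2/K+R, \tag{4}$$
where
$$R=\sum_j\sum_{i\ne l}\big(a^2|M_{ji}M_{jl}|-c\,G_{il}M_{ji}M_{jl}\big).$$

*A disentangled example.* Suppose $(z,W,b_x)$ satisfies the first two constraints in (1). Replacing $(z,W)$ by $(tz,W/t)$, with $t=\|W\|_F/\sqrt K$, satisfies all three and gives energy $\mathbb E\|z\|^2\,\|W\|_F^2/K$.

Put $r_i=\|d_i\|^{1/2}$ and write $w_i$ for the columns of $W$. Take
$$z_i=r_i(e_i+a),\qquad w_i=r_iu_i\qquad(i\le k), \tag{5}$$
with all other neurons and columns zero, and $b_x=-Wb$. Then $\mathbb E\|z\|^2=cS$ and $\|W\|_F^2=S$, so the rescaled energy is $cS^2/K$.

*The case $\mu\le a^2/c$.* Every term of $R$ is nonnegative, so the minimum is $cS^2/K$. A minimiser therefore has $R=0$ and equality in Cauchy–Schwarz, so $W=\tau UM^T$ for some $\tau>0$. Then
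$$\tau\,UM^TM=WM=D=U\operatorname{diag}(\|d_i\|).$$
Since $U$ has rank $k$, the matrix $M^TM$ is diagonal; that is, $\sum_jM_{ji}M_{jl}=0$ for $i\ne l$. Hence $0=R=a^2\sum_j\sum_{i\ne l}|M_{ji}M_{jl}|$, and the minimiser is disentangled.

*The case $\mu>a^2/c$.* A disentangled representation has $R=0$, so by (4) its energy is at least $cS^2/K$. We construct a representation with lower energy. Relabel so that $|G_{12}|=\mu$, and let $\eta$ be the sign of $G_{12}$. For $\varepsilon>0$, make two changes to (5):
$$z_1=r_1(e_1+a)+\varepsilon r_2(\eta e_2+a),\qquad w_2=r_2u_2-\varepsilon\eta r_1u_1 .$$
Still $z\ge0$, and the two changes cancel in $WM$. So reconstruction remains exact with $b_x=-Wb$. Now
$$\mathbb E\|z\|^2=cS+2\varepsilon a^2r_1r_2+\varepsilon^2cr_2^2,\qquad \|W\|_F^2=S-2\varepsilon\mu r_1r_2+\varepsilon^2r_1^2 .$$
Their product is
$$cS^2+2\varepsilon Sr_1r_2(a^2-c\mu)+O(\varepsilon^2),$$
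which is below $cS^2$ for small $\varepsilon$. After rescaling, this representation has lower energy than every disentangled one.

*The penalised objective.* By rescaling, the minimum energy at $\|W\|_F^2=K$ is $P/K$ for a constant $P$ independent of $K$. Here $P>0$, because the minimum is attained and $M\ne0$. The function $P/K+\beta K$ has its unique minimum at $K=\sqrt{P/\beta}$. So the penalised minimisers are exactly the minimisers under (1) for this $K$. ∎
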